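# Sharp Phase Transitions in Structural Learning: An Order-Theoretic Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The *width* $w$ of a learning problem is the least number of open cells, covering the input space, on each of which some contractive predictor has risk at most $\delta$. The phase transition theorem of Li (2026a) says that a learner with $K$ cells has an error floor when $K<w$ and learns at a standard rate when $K\ge w$. The floor there is an assumption, and the rate presupposes the correct cells. We sharpen both halves.

First, for atomless inputs and any class whose local contractions extend globally, we prove that the floor exists and equals, in the worst case,
$$\eta_\delta(w,K)=\frac{(w-1)\delta^2}{(K-1)(1-\delta)+(w-1)\delta}.$$
Second, for noiseless real labels and unrestricted contractions, the limit of the width as $\delta\to0$ is the height of a partial order. This gives a quadratic-time learner that is never told the cells, yet learns the experts at the rate that is optimal when the cells are known. Third, we determine the sample size at which the transition becomes visible, on every compact metric space without isolated points, up to factors polynomial in $K$ in the sample size and the accuracy. On $[0,1]^D$ and for fixed $K$, detecting a floor of size $\varepsilon$ takes $\Theta(\varepsilon^{-\max\{1,DK/(K+1)\}})$ samples, while learning the experts takes $\Theta(w\varepsilon^{-D})$.

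## 1 Introduction

### 1.1 Motivation: Three Questions about the Transition

Consider an instrument whose reading depends on its operating conditions through one of several calibration laws. Each law varies slowly, but the regions in which the laws apply are unknown and may be finely interleaved. An engineer fits $K$ slowly varying models to a log of readings. If $K$ is too small, some error remains however long the log is. The engineer would like to know how large that error must be, how many readings reveal it, and how many suffice to fit the laws once $K$ is large enough.

Structural Learning Theory (Li, 2026a) provides a language for this situation. It calls the choice of regime the *trap* and prediction inside a regime the *funnel*, and it measures the trap by the width $w$. Its phase transition theorem has two parts.

- For $K\ge w$, the generalization gap is of order $\sqrt{(K\log N+\log(K/\alpha))/n}$, where $N$ is a covering number and $\alpha$ the failure probability. The proof conditions on the correct cells and takes them to be balanced.
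- For $K<w$, the gap is at least some $\eta(w,K)>0$. The existence of this number is the content of a structural non-degeneracy assumption.

The theorem therefore leaves the engineer's three questions open. It gives no value for the floor, no sample size at which the floor can be seen, and no guarantee when the cells are unknown. This paper addresses all three with matching upper and lower bounds.

### 1.2 Relationship to existing theory

The closest result on the floor is Proposition 1 of Li (2026b). It gives the value $(w-K)/w$ for $w$ equally likely planted contexts whose rules disagree at every input. We work with the definition of width by covers, and assume no planted contexts, balance or separation.

Learning $K$ experts under the loss of the best one has been studied for linear experts by Pal et al. (2022). Attias and Kontorovich (2024) give capacity bounds for such aggregations. Regression by Lipschitz extension is developed by Gottlieb et al. (2017). Our upper bound for learning adapts the nearest-neighbour analysis in the style of Kulkarni and Posner (1995). The idea of covering a set by Lipschitz graphs through chains and antichains of a cone order is known in geometric measure theory (Alberti et al., 2005).

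Detecting the floor is a problem of property testing. For $K=1$ it is a sample-based, distribution-free form of Lipschitz testing (Jha and Raskhodnikova, 2013) in an $L_1$ distance (Berman et al., 2014). Lange et al. (2023) prove an exponential distribution-free lower bound on the hypercube. Hanneke and Yang (2018) test piecewise functions on the line, where the pieces are intervals.

Finding violations by a birthday argument goes back at least to Fischer et al. (2002). The closest tool to ours is Lemma 2.2 of Chen et al. (2024): if every vertex cover of a $k$-uniform hypergraph on $V$ has probability at least $\varepsilon$, then $10k^2|V|^{(k-1)/k}/\varepsilon$ samples are likely to contain an edge. Applied to an $\varepsilon$-grid of $[0,1]^D\times[0,1]$, it gives the exponent $1+(D+1)K/(K+1)$. Reaching the optimal exponent $\max\{1,DK/(K+1)\}$ requires treating all scales together and paying nothing for the label direction. This is our main technical step. We know of no earlier characterization for general metric spaces, even for $K=1$.

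Our lower bound for detection uses moment matching, as in Raskhodnikova et al. (2009), with Chebyshev nodes, as in Kong and Valiant (2017).

### 1.3 Contributions and Paper Structure

The results are arranged in three layers. Section 2 proves the population transition with optimal constants, for general losses and noisy labels. Sections 3 and 4 give the finite-sample transition for noiseless real labels and unrestricted contractions. Section 3 treats learning above the width, and Section 4 treats detection below it. Table 1 compares the results with the earlier theorem. Proofs are in the appendices.

**Table 1.** The phase transition before and after. Sample sizes are for $[0,1]^D$.

| Question | Li (2026a) | This paper |
|---|---|---|
| Floor for $K<w$ | assumed positive | $\eta_\delta(w,K)$, optimal (Theorem 3) |
| Attainable risk for $K\ge w$ | not bounded | $w\delta/(1+(w-1)\delta)$, optimal (Theorem 3) |
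| Learning the experts | $K\varepsilon^{-D-2}$; cells given, noise allowed | $\Theta(w\varepsilon^{-D})$; cells unknown, no noise (Theorem 8) |
| Detecting the floor | not treated | $\Theta_K(\varepsilon^{-\max\{1,DK/(K+1)\}})$ (Theorem 11) |

## 2 Foundational Layer: The Exact Floor

**Notation.** The input space $(\mathcal X,d_{\mathcal X})$ is a compact metric space. The pair $(X,Y)$ has law $P$, with input marginal $P_X$. The loss $\ell$ is measurable with values in $[0,1]$, and $\mathcal G$ is a class of Borel functions $\mathcal X\to\mathbb R$. We write $\kappa(g,U)$ for the Lipschitz constant of $g$ on $U$, and $r_g(x)=\mathbb E[\ell(g(x),Y)\mid X=x]$. Throughout, $\gamma,\delta\in(0,1)$.

**Definition 1 (Width and $K$-cell risk).** Following Li (2026a), an open set $U$ is *$(\gamma,\delta)$-contractive* if some $g\in\mathcal G$ satisfies
$$\kappa(g,U)\le\gamma,\qquad \int_U r_g\,dP_X\le\delta P_X(U).$$
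The *width* $w(P;\gamma,\delta)$ is the least size of a cover of $\mathcal X$ by such sets.

A *$K$-cell system* consists of open sets $U_1,\dots,U_K$, experts $g_k\in\mathcal G$ with $\kappa(g_k,U_k)\le\gamma$, and a Borel indexer $\Sigma:\mathcal X\to[K]$ with $x\in U_{\Sigma(x)}$. We let $R_K$ be the infimum of $\mathbb E\,\ell(g_{\Sigma(X)}(X),Y)$ over these systems.

Choosing the cell at random cannot lower the risk. A lower bound on $R_K$ thus applies to every learner that outputs such a system, at every sample size.

**Definition 2 (Extendable class).** The class $\mathcal G$ is *extendable* if, whenever $U$ is open, $g\in\mathcal G$ and $\kappa(g,U)\le\gamma$, some $g'\in\mathcal G$ agrees with $g$ on $U$ and has $\kappa(g',\mathcal X)\le\gamma$.

This condition does not involve $P$. By the extension theorem of McShane (1934), it holds for the classes of all Borel, all continuous and all Lipschitz functions. It also holds for affine functions on a convex body, and for every class of global $\gamma$-contractions.

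**Theorem 3 (Phase transition with optimal constants).** Let $w=w(P;\gamma,\delta)$.

1. If $K\ge w$, then $\displaystyle R_K\le\frac{w\delta}{1+(w-1)\delta}$.
2. If $K<w$ and $\mathcal G$ is extendable, then $R_K\ge\delta^2/((K-1)(1-\delta)+\delta)$. If also $P_X$ is atomless and $w<\infty$, then
$$R_K\ge\eta_\delta(w,K):=\frac{(w-1)\delta^2}{(K-1)(1-\delta)+(w-1)\delta}.\tag{1}$$
3. In the setting of (1), suppose a Bayes predictor has risk $R^*$ and conditional risk at most $\beta<\delta$ almost everywhere. Then
$$R_K-R^*\ge(1-\beta)\,\eta_{(\delta-\beta)/(1-\beta)}(w,K).$$
4. For every admissible choice of $w,K,\delta,\beta$, the bounds in part 1, in (1) and in part 3 cannot be improved.

**Remark 4 (Shape of the floor).** The floor (1) is always at least $\delta^2$, however rare or similar the regimes are. It is within a factor two of $\min\{\delta,\ \delta^2(w-1)/(K-1)\}$. The proof rests on the fact that cells may overlap. A cell with risk below $\delta$ has room to absorb poorly predicted inputs, and each spare slot can hold another copy of that cell.

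The ceiling in part 1 is at least $\delta$, so a fixed tolerance does not force the risk to jump at $K=w$. Section 3 shows that an exact transition appears as $\delta\to0$.

Neither extendability nor the noise condition can simply be dropped. Without the first, $R_2$ can be arbitrarily small at any fixed width $w\ge3$. Without the second, $R_1$ can equal the Bayes risk at arbitrarily large width. Appendix A.3 gives both examples.

## 3 Layer 1: Learning above the Width

From now on labels are real, $\ell(\hat y,y)=\min\{1,|\hat y-y|\}$, and $\mathcal G$ is the class of all Borel functions, so that contraction is the only constraint. Put $d=\gamma d_{\mathcal X}$, and call $g$ a *contraction* if it is $1$-Lipschitz for $d$. Define
$$F(g_1,\dots,g_K)=\mathbb E\min_k\ell(g_k(X),Y),$$
and let $F_K$ be its infimum over contractions. We call $P$ *noiseless* if $Y$ is a Borel function of $X$. In that case $F$ is the risk of the experts under their best indexer, and $F_K=R_K$. The *exact width* is $w_0=\sup_{\delta>0}w(P;\gamma,\delta)$.

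### 3.1 Width as Height

**Definition 5 (Cone order).** For $z=(x,y)$ and $z'=(x',y')$, write $z\prec z'$ if $y'-y>d(x,x')$. A *$j$-chain* is a set of $j$ pairwise comparable points. The *height* $H_n$ of a sample of size $n$ is the size of its largest chain.

The triangle inequality makes $\prec$ a strict partial order. Two points are comparable exactly when no contraction passes through both.

**Theorem 6 (Width equals height).** For noiseless $P$, the following are equivalent:

1. $K\ge w_0$;
2. $R_K=0$;
3. the support of $P$ contains no $(K+1)$-chain;
4. the support of $P$ is covered by the graphs of $K$ contractions.

In particular, $H_n\le w_0$ almost surely.

### 3.2 Learning without the Cells

**The layer learner.** Give each sample point the *rank* equal to the size of the largest chain in the sample of which it is the top element. For $k=1,\dots,H_n$, output
$$\hat g_k(x)=\min\{y_i+d(x,x_i):\ (x_i,y_i)\text{ has rank }k\}.$$
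After sorting by label, the ranks are found by dynamic programming in $O(n^2)$ steps. The learner has no tuning parameter and does not need to know $w_0$.

One family of geometric quantities governs both learning and detection.

**Definition 7 (Packing profile).** A *packing* is a finite family of sites $x_i\in\mathcal X$ and radii $r_i>0$ with $d(x_i,x_j)\ge\max\{r_i,r_j\}$ for $i\ne j$. For $p\ge1$ and $t\in(0,1]$, put
$$\mathcal P_p(t)=\sup\Big\{\big(\textstyle\sum_i r_i^p\big)^{1/p}:\ \text{packings with } t\le r_i\le1\Big\}.$$

This number is finite, at least $1$, and non-increasing in $t$.

**Theorem 8 (Optimal rate above the width).** Let $t\in(0,1]$.

1. If $P$ is noiseless and $w_0\le w$, the layer learner outputs at most $w$ contractions, and
$$\mathbb E\,F(\hat g)\le2t+\frac{2w\,\mathcal P_1(t)}{n+1}.$$
2. Suppose $\mathcal X$ has no isolated points, $w\ge2$ and $n\le w\mathcal P_1(t)/(16t)$. Every learner that outputs at most $w$ contractions has $\mathbb E\,F(\hat g)\ge t/256$ on some noiseless $P$ with $w_0\le w$. This holds even if the learner is given $P_X$ and the true cells.

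**Remark 9 (What is learned).** Accuracy of order $t$ costs $w\mathcal P_1(t)/t$ samples, up to universal constants, whether or not the cells are known during training. The theorem concerns the experts and evaluates them under their best indexer. No distribution-free rate is possible for the indexer itself. Every noiseless binary classification problem has $w_0\le2$, so the no-free-lunch theorem applies (Devroye et al., 1996, Chapter 7).

## 4 Layer 2: The Critical Sample Size

Below the width, a small sample can still be interpolated by $K$ contractions, and then the floor is hidden. We now determine when it appears.

**Definition 10 (Critical sample size).** Let $n_K(\varepsilon)$ be the least $n$ for which some test, possibly randomized, does the following for all noiseless $P$. It accepts with probability at least $2/3$ if $K\ge w_0$, and rejects with probability at least $2/3$ if $R_K\ge\varepsilon$.

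**Theorem 11 (Finite-sample phase transition).** Let $K\ge1$, $p=1+1/K$ and $\varepsilon,\alpha\in(0,1)$. There is a universal constant $C$ such that the following hold.

1. If $P$ is any distribution with $F_K\ge\varepsilon$, then $H_n>K$ with probability at least $1-\alpha$ whenever
$$n\ge CK^5\,\frac{\mathcal P_p(\varepsilon/2048)}{\varepsilon}\,\log\frac2\alpha.$$
2. If $\mathcal X$ has no isolated points and $64K^4\varepsilon\le1$, then
$$n_K(\varepsilon)>\frac{\mathcal P_p(64K^4\varepsilon)}{512K^4\varepsilon}.$$

By Theorem 6, the test that rejects when $H_n>K$ never errs if $K\ge w_0$. Part 1 therefore bounds $n_K(\varepsilon)$ from above, and each rejection comes with a certificate of $K+1$ sample points. Part 2 shows that tests with two-sided error do essentially no better.

**Corollary 12 (Euclidean inputs).** Let $\mathcal X=[0,1]^D$ and let $\varepsilon$ be small. For $w\ge2$, learning the experts to accuracy $\varepsilon$ takes $\Theta(w\varepsilon^{-D})$ samples, with constants depending on $D$ and $\gamma$. With constants depending also on $K$,
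$$n_K(\varepsilon)=\Theta\big(\varepsilon^{-\max\{1,\;DK/(K+1)\}}\big).$$

**Remark 13 (Detection precedes learning).** Learning is governed by the $\ell_1$ norm of the radii in a packing, and detection by their $\ell_{1+1/K}$ norm. For $D\ge2$, a shortage of cells can thus be certified with polynomially fewer samples than learning requires. There is no logarithmic factor, even in the boundary case $D=2$, $K=1$.

Theorems 3 and 11 together also locate the width at a positive tolerance.

**Corollary 14 (Certified width).** Let $P$ be noiseless with $P_X$ atomless, and let $2\le w=w(P;\gamma,\delta)<\infty$. Then $w\le H_n\le w_0$ with probability at least $1-\alpha$ whenever
$$n\ge Cw^5\delta^{-2}\,\mathcal P_{w/(w-1)}(\delta^2/2048)\log(2/\alpha).$$

We do not claim that this corollary is optimal in $\delta$.

## 5 Summary: From the Floor to Its Detection

For extendable classes, the error floor below the width follows from the definition of width, and with atomless inputs its optimal value is $\eta_\delta(w,K)$. For noiseless real labels, the exact width is the height of the cone order. The ranks in this order yield experts at the optimal rate without knowledge of the cells. Its chains reveal a shortage of cells at essentially the smallest possible sample size.

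Two matters remain open. The powers of $K$ in Theorem 11 do not match. The finite-sample results also use the order on the real line and exact labels, so vector-valued outputs and label noise will need further ideas.

## Appendix A. Proofs for Section 2

### A.1 A redistribution lemma

Put $h_\delta(M,K)=M\delta^2/((K-1)(1-\delta)+M\delta)$, so that $h_\delta\le\delta$ and $\eta_\delta(w,K)=h_\delta(w-1,K)$. The *slack* of a set $A$ for a function $r$ is $\int_A(\delta-r)\,dP_X$.

**Lemma 15.** Let $r_1,\dots,r_K:\mathcal X\to[0,1]$ be Borel and put $R=\int\min_kr_k\,dP_X$.

(a) If $P_X$ is atomless, $M\ge K$ and $R<h_\delta(M,K)$, then $\mathcal X$ is covered by at most $M$ open sets, each with nonnegative slack for some $r_k$.

(b) For any $P_X$, if $R<h_\delta(1,K)$, then at most $K$ such sets cover $\mathcal X$.

*Proof.* By outer regularity, a Borel set of positive slack lies in an open set of positive slack. It suffices to cover by Borel sets of positive slack. In case (b), set $M=1$ in the following computation.

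Let $A_k$ be the set on which $k$ is the first index minimizing $r_k$, and let $s_k$ be its slack for $r_k$. Call $A_k$ *good* if $s_k>0$. If all $K$ sets are good, we are done. Otherwise let $j\le K-1$ be the number of good sets, $S$ their total slack, and $b$ the mass of the union $B$ of the others. Then
$$S\ge\sum_ks_k=\delta-R>0,$$
so $j\ge1$ and $K\ge2$.

Put $a=(K-1)(1-\delta)/M$. Since $h_\delta(M,K)=\delta^2/(a+\delta)$, we have $S>a\delta/(a+\delta)$. Also $S\le\delta(1-b)$, which gives $b<\delta/(a+\delta)$. Hence $ab<S$, and so
$$(1-\delta)b<\frac{MS}{K-1}\le\frac{MS}{j}.\tag{2}$$
Adding mass $u$ to a set lowers its slack by at most $(1-\delta)u$.

In case (b), add $B$ to the good set of largest slack. That slack is at least $S/j$, and it stays positive by (2).

In case (a), list each good set once and the one of largest slack $M-j$ more times. The $M$ listed slacks sum to at least $MS/j$. Since $P_X$ is atomless, we can split $B$ into $M$ parts with masses proportional to these slacks. Add each part to its set. By (2), all slacks stay positive. ∎

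### A.2 Proof of Theorem 3

**Part 1.** Take a contractive cover $U_1,\dots,U_w$ with experts $g_k$. Route $x$ to a cell containing it that minimizes $r_{g_k}(x)$, and call the minimum $r(x)$. Let $m(x)\in[1,w]$ be the number of cells containing $x$. Summing the risk conditions gives $\int m(r-\delta)\,dP_X\le0$. Therefore $\int\chi(r)\,dP_X\le0$, where
$$\chi(u)=(u-\delta)_+-w(\delta-u)_+.$$
The function $\chi$ is concave, so on $[0,1]$ it lies above its chord $-w\delta+(1-\delta+w\delta)u$. Integrating gives the bound for $R_w$, and $R_K\le R_w$.

**Part 2.** Take a $K$-cell system and extend its experts to global $\gamma$-contractions $g_k\in\mathcal G$. Its risk is at least $R=\int\min_kr_{g_k}\,dP_X$. An open set with nonnegative slack for some $r_{g_k}$ is $(\gamma,\delta)$-contractive. If $R$ were below either stated bound, Lemma 15(b), or Lemma 15(a) with $M=w-1$, would give a contractive cover by fewer than $w$ sets.

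**Part 3.** Put $r_k'=(r_{g_k}-\beta)_+/(1-\beta)$ and $\delta'=(\delta-\beta)/(1-\beta)$. Since $r_{g_k}\le\beta+(1-\beta)r'_k$, an open set on which $r_k'$ has mean at most $\delta'$ is $(\gamma,\delta)$-contractive. As in part 2, it follows that $\int\min_kr_k'\,dP_X\ge\eta_{\delta'}(w,K)$. The conditional Bayes risk $r^*$ is at most both $\beta$ and $r_{g_k}$, so $r_{g_k}-r^*\ge(1-\beta)r_k'$. Take the minimum over $k$ and integrate.

**Part 4.** Let $X$ be uniform on $[0,1]$ and let $\ell(\hat y,y)=\min\{1,|\hat y-y|\}$.

*Example 1: the floor for $K\ge2$.* Let $\mathcal G$ consist of the constants $3,6,\dots,3K$. Split $[0,1]$ into intervals $J_1,\dots,J_{K-1}$ of length $(1-b)/(K-1)$ and an interval $J_K$ of length $b$. The label is $3k$ on $J_k$ for $k<K$, and $3K+\delta_1$ on $J_K$, where $\delta<\delta_1<1$. Then $R_K=b\delta_1$.

The expert $3K$ has loss above $\delta$ everywhere, so it serves no nonempty open set. A contractive set served by the expert $3k$, $k<K$, has length at most
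$$c=\frac{\delta(1-b)}{(1-\delta)(K-1)}$$
outside $J_k$. Covering $J_K$ thus takes at least $b/c$ sets.

Choose $b$ with $w-1<b/c<w$. Cut $J_K$ into $w$ equal parts and join each part to some $J_k$ with $k<K$, using every such $k$. Slight open enlargements of these unions are contractive, so the width is exactly $w$. As $b/c\downarrow w-1$ and $\delta_1\downarrow\delta$, we get $b\delta_1\to\eta_\delta(w,K)$.

*Example 2: the floor for $K=1$, and the ceiling.* Let $\mathcal G=\{0\}$. The label is $0$ on $[0,u)$ and $\delta_1\in(\delta,1]$ on $[u,1]$. A contractive set contains length at most $\delta u/(\delta_1-\delta)$ of $[u,1]$. As above, the width is $w$ whenever
$$v:=\frac{(1-u)(\delta_1-\delta)}{\delta u}\in(w-1,w).$$
Here $R_K=(1-u)\delta_1$ for all $K$. Letting $\delta_1\downarrow\delta$ with $v$ fixed gives $R_1\to\delta=\eta_\delta(w,1)$. Taking $\delta_1=1$ and $v\uparrow w$ gives $R_K\to w\delta/(1+(w-1)\delta)$.

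Both examples have Bayes risk zero. For part 3, build them at tolerance $\delta'$ and replace $\ell$ by $\beta+(1-\beta)\ell$. ∎

### A.3 The examples in Remark 4

Let $\mathcal X=[0,\frac13]\cup[\frac23,1]$, and let $\mathcal G$ contain only the indicator of the second interval. Since $\gamma<1$, no contractive set meets both intervals. Give the first interval label $0$. On the second, place a copy of Example 2 of width $w-1$, with labels raised by $1$ and total mass $\zeta$. The width is $w$, while $R_2\le\zeta$ is arbitrarily small.

Next, take Example 2 with $\delta<\delta_1<1/2$. Replace the label on $[u,1]$ by a Bernoulli variable of mean $\delta_1$. The conditional risk of the expert $0$ is unchanged, and so is the width. That expert is now a Bayes predictor, so $R_1=R^*$.

## Appendix B. Proofs for Section 3

We use two classical facts.

- A partial order with no $(K+1)$-chain is a union of $K$ antichains, namely the level sets of the rank (Mirsky, 1971).
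- A nonempty antichain $A$ of $\prec$ lies on the graph of the contraction $x\mapsto\inf_{(x',y')\in A}(y'+d(x,x'))$ (McShane, 1934).

### B.1 Proof of Theorem 6

If $K\ge w_0$, Theorem 3(1) gives $R_K\le K\delta$ for every $\delta$, so $R_K=0$. If $K<w_0$, then $K<w(P;\gamma,\delta)$ for some $\delta$, and Theorem 3(2) gives $R_K>0$. Thus statements 1 and 2 are equivalent. The two facts above show that 3 implies 4, and 4 clearly implies 2.

It remains to show that 2 implies 3. Suppose the support contains $z_0\prec\dots\prec z_K$. Choose $\tau\in(0,1)$ with $y_j-y_i>d(x_i,x_j)+6\tau$ for $i<j$, and let
$$N_i=\{(x,y):d(x,x_i)<\tau,\ |y-y_i|<\tau\}.$$
A contraction $g$ with loss below $\tau$ somewhere in $N_i$ has $|g(x_i)-y_i|<3\tau$. This can hold for at most one $i$. Any $K$ contractions therefore have loss at least $\tau$ throughout some $N_i$, and $R_K\ge\tau\min_iP(N_i)>0$. ∎

### B.2 A planting lemma

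**Lemma 16.** Suppose $\mathcal X$ has no isolated points. Let $(x_i,r_i)$ be a packing with radii at least $t$, and let $O_i$ be the open ball of radius $\tau\le t/4$ about $x_i$. The balls are disjoint, and each carries an atomless probability measure. For any $c\in\mathbb R$ and $a_i\in[0,r_i/2]$, some contraction equals $c+a_i$ on $O_i$ for all $i$.

*Proof.* Points of $O_i$ and $O_j$ are at distance at least $\max\{r_i,r_j\}/2\ge|a_i-a_j|$. This gives disjointness, and McShane's formula gives the contraction. Each ball is a nonempty Polish space without isolated points, so it contains a Cantor set (Kechris, 1995, Theorem 6.2). That set carries an atomless probability measure. ∎

### B.3 Proof of Theorem 8

**Part 1.** By Theorem 6, $H_n\le w$ and the support lies on $w$ contraction graphs. Colour each point of the support by the first graph containing it. Points of equal rank form an antichain, so some fitted expert passes through each sample point.

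Draw a test point $z_{n+1}$. For $i\le n+1$, let $r_i$ be the distance from $x_i$ to the nearest $x_j$, $j\ne i$, of the same colour, truncated at $1$. Set $r_i=1$ if there is no such $j$.

If $r_{n+1}<1$ is attained at $j$, then $|y_{n+1}-y_j|\le r_{n+1}$. The fitted expert through $z_j$ then has loss at most $2r_{n+1}$ at $z_{n+1}$. The same bound is trivial if $r_{n+1}=1$.

Within one colour, the pairs $(x_i,r_i)$ with $r_i\ge t$ form a packing. Hence
$$\sum_{i\le n+1}r_i\le(n+1)t+w\mathcal P_1(t).$$
The $r_i$ are exchangeable, and the claim follows.

**Part 2.** Take a packing with radii in $[t,1]$ and $S=\sum_ir_i\ge\mathcal P_1(t)/2$. Apply Lemma 16 with $\tau=t/64$. Split each $O_i$ into Borel sets $O_{i,0},\dots,O_{i,w-1}$, each carrying an atomless probability measure.

For $k\ge1$, give $O_{i,k}$ mass $a=t/(S(w-1))$ and label $k+\xi_{ik}r_i/2$, where the $\xi_{ik}$ are independent and uniform on $[0,1]$. These masses total at most $1$, because $r_i\ge t$. Put the remaining mass on $O_{1,0}$ with label $0$. By Lemma 16 and Theorem 6, $w_0\le w$. The marginal and the cells $\bigcup_iO_{i,k}$ do not depend on $\xi$, so they may be revealed.

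The assumption on $n$ gives $na\le1/4$. For each $i$, the expected number of unsampled sets $O_{i,k}$ with $k\ge1$ is therefore at least $\frac34(w-1)\ge\frac38w$.

Condition on the sample and on the learner's randomness. The labels of these unsampled sets are uniform on disjoint intervals of length $r_i/2$. The reals within $r_i/32$ of some value $\hat g_l(x_i)$ have total length at most $wr_i/16$. So in expectation at most $w/8$ of these labels fall among them.

On average, then, at least $w/4$ of the sets $O_{i,k}$ have loss at least $r_i/32-\tau\ge r_i/64$ throughout. The risk averaged over $\xi$ is at least
$$a\cdot\frac w4\cdot\frac S{64}\ge\frac t{256},$$
and some value of $\xi$ attains this bound. ∎

## Appendix C. Proofs for Section 4

To prove Theorem 11(1), we cover $\mathcal X\times\mathbb R$ by windows at all scales and classify them as light or heavy. Lemma 17 finds a chain in the sample if the light windows carry much weight. Lemma 18 finds one if many chains of heavy windows can be packed. Lemma 19 shows that otherwise $K$ contractions fit $P$ well.

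### C.1 Cubes and windows

**Cubes.** We use the construction of Christ (1990). Let $s_i=8^{-i}$ for $0\le i\le L$, where $\varepsilon/128<s_L\le\varepsilon/16$. Let $\mathcal N_i$ be a maximal subset of $\mathcal X$ with pairwise distances at least $s_i/4$. Map each point of $\mathcal X$ to a nearest point of $\mathcal N_L$, and each point of $\mathcal N_{i+1}$ to a nearest point of $\mathcal N_i$, breaking ties by a fixed order. Composition gives Borel maps $a_i:\mathcal X\to\mathcal N_i$ with $d(x,a_i(x))<2s_i/7$.

The fibres of $a_i$ are the *cubes of scale $s_i$*. They have diameter below $s_i$. The cube $a_i^{-1}(a)$ contains the open ball of radius $s_i/16$ about $a$. This is clear for $i=L$. For $i<L$, a point $x$ of that ball has
$$d(a_{i+1}(x),a)<s_i/16+s_i/28<s_i/8,$$
so $a_i(x)=a$.

Regard the cubes, labelled by their scales, as a tree with an added root $*$. Write $Q'\le Q$ if $Q'$ equals $Q$ or descends from it. Two cubes are either related by $\le$ or disjoint. The centres of disjoint cubes, with radii $s(Q)/16$, form a packing. Put
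$$\Lambda=16\,\mathcal P_p(\varepsilon/2048),\qquad\theta(s)=(s/\Lambda)^{1/K}\le1.$$
Then every disjoint family of cubes satisfies $\sum\theta(s(Q))^{K+1}=\sum(s(Q)/\Lambda)^p\le1$.

For a cube $Q$, let $\varphi(Q)$ be the maximum of this sum over disjoint families of cubes $Q'\le Q$. Set $\varphi(*)=1$. Then
$$\theta(s(Q'))^{K+1}\le\varphi(Q')\le\varphi(Q)\le1\quad(Q'\le Q),\qquad\sum_{Q'\in\mathcal D}\varphi(Q')\le\varphi(Q)\tag{3}$$
for every disjoint family $\mathcal D$ of cubes below $Q$.

**Samples.** Let $\lambda=27000K^4\Lambda/\varepsilon$ and $\mu=\lambda P$. Let $\Xi_0,\dots,\Xi_K$ be independent Poisson processes with intensity $\mu$, with points counted with multiplicity. Let $\mathcal E$ be the event that their union contains a $(K+1)$-chain.

**Windows.** A *window of scale $s$* is a set $V=Q\times[(l-1)s,(l+2)s)$, where $Q$ is a cube of scale $s$ and $l\in\mathbb Z$. Each point lies in three windows of each scale. For $z=(x,y)$, let $V_s(z)$ be the one with $y\in[ls,(l+1)s)$. A window is *heavy* if $\mu(V)\ge K\theta(s)$, and *light* otherwise.

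Let $\rho(z)$ be the largest scale $s$ at which $V_s(z)$ is light, with $\rho(z)=0$ if there is none.

### C.2 Light windows

**Lemma 17.** If $\int\rho\,d\mu\ge38K^4\Lambda$, then $\Pr(\mathcal E)\ge1/3$.

*Proof.* Let $T=\{\rho>0\}$. For $z=(x,y)\in T$, let $Q(z)$ be the cube of scale $\rho(z)$ containing $x$. Put $W(z)=V_{\rho(z)}(z)$ and $\theta_z=\theta(\rho(z))$. Then
$$\mu(W(z))<K\theta_z,\quad\text{and $z$ is comparable with every point of }(Q(z)\times\mathbb R)\setminus W(z).\tag{4}$$
Indeed, such a point has $|y'-y|>\rho(z)>d(x,x')$. Put $\Pi=4K^3$.

*Case 1: for some cube $Q$, the set $T'=\{z\in T:Q\le Q(z)\}$ has $\mu(T')\ge\Pi$.*

With probability at least $1-(K+1)e^{-\Pi}>0.9$, every $\Xi_j$ has a point in $T'$. Given this, pick one such point uniformly from each process. The picks are independent, with law $\mu$ conditioned on $T'$.

Their cubes are nested. So by (4), two picks $z,z'$ are comparable unless $z'\in W(z)$ or $z\in W(z')$. A union bound over ordered pairs shows that all picks are pairwise comparable with probability at least $1-K(K+1)\cdot K/\Pi\ge1/2$. Hence $\Pr(\mathcal E)\ge1/3$.

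*Case 2: every such set has mass below $\Pi$.*

Let $T(Q)=\{z\in T:Q(z)\le Q\}$ and $B=19K^3$. Define a measure on $T$ by $d\nu=\theta_z^K\,d\mu=\rho\,d\mu/\Lambda$.

**Claim.** Let $0\le j\le K+1$, let $Q$ be a cube or the root, and let $A\subseteq T(Q)$ be Borel with $\nu(A)\ge jB\varphi(Q)$. Then $\Xi_0\cup\dots\cup\Xi_{j-1}$ contains a $j$-chain in $A$ with probability at least $\frac12\varphi(Q)^{j/(K+1)}$.

The lemma follows by taking $j=K+1$, $Q=*$ and $A=T$, since $\nu(T)\ge38K^4\ge(K+1)B$.

We prove the claim by induction on $j$. It is trivial for $j=0$. Assume it for some $j\le K$, and let $\nu(A)\ge(j+1)B\varphi(Q)$.

*Removing sparse cubes.* Call a cube $Q'\le Q$ *sparse* if $\nu(A\cap T(Q'))<(jB+K)\varphi(Q')$. The maximal sparse cubes are disjoint. By (3), the points $z\in A$ for which $Q(z)$ is sparse have $\nu$-mass at most $(jB+K)\varphi(Q)$. The set $A'$ of remaining points therefore satisfies
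$$\nu(A')\ge(B-K)\varphi(Q).$$

*Applying the induction hypothesis.* For $z\in A'$, put $A_z=(A\cap T(Q(z)))\setminus W(z)$. On $T(Q(z))$ the density of $\nu$ is at most $\theta_z^K$. By (3) and (4), removing $W(z)$ costs $\nu$-mass at most $K\theta_z^{K+1}\le K\varphi(Q(z))$. Thus $\nu(A_z)\ge jB\varphi(Q(z))$.

Let $E_z$ be the event that $\Xi_0\cup\dots\cup\Xi_{j-1}$ contains a $j$-chain in $A_z$. It depends on $z$ only through the window $W(z)$, and there are countably many windows. By the induction hypothesis and (3),
$$\Pr(E_z)\ge\tfrac12\theta_z^j\ge\tfrac12\theta_z^K\,\varphi(Q)^{-(K-j)/(K+1)}.$$

*Adding one point.* Let $Z$ count the points $z$ of $\Xi_j$ in $A'$ for which $E_z$ occurs. By (4), $Z>0$ gives a $(j+1)$-chain in $A$. With $u=\varphi(Q)^{(j+1)/(K+1)}\le1$,
$$\mathbb EZ=\int_{A'}\Pr(E_z)\,d\mu\ge\tfrac12(B-K)u\ge(1+2\Pi)u.$$
Given the earlier processes, $Z$ is Poisson. Hence
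$$\mathbb EZ^2=\mathbb EZ+\iint_{A'\times A'}\Pr(E_z\cap E_{z'})\,d\mu\,d\mu.$$
If $Q(z)$ and $Q(z')$ are disjoint, the two events are independent, so these pairs contribute at most $(\mathbb EZ)^2$. If $Q(z)\le Q(z')$, bound the integrand by $\Pr(E_z)$. By the assumption of Case 2, these pairs contribute at most $\Pi\,\mathbb EZ$, and so do the reversed pairs. By Cauchy–Schwarz,
$$\Pr(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{\mathbb EZ}{1+2\Pi+\mathbb EZ}\ge\frac u{1+u}\ge\frac u2.$$
This proves the claim. ∎

### C.3 Heavy windows

There are finitely many heavy windows. Write $V\prec V'$ if every point of $V$ precedes every point of $V'$. This is a strict partial order. An *edge* is a sequence $e=(V_0\prec\dots\prec V_K)$ of heavy windows.

Choose weights $\omega(e)\ge0$ that maximize $m=\sum_e\omega(e)$ subject to
$$\sum_{e\ni V}\omega(e)\le s(V)\mu(V)\quad\text{for every heavy }V.\tag{5}$$

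**Lemma 18.** If $m\ge84K\Lambda$, then $\Pr(\mathcal E)\ge1/2$.

*Proof.* Let $\Xi_j(V)$ be the number of points of $\Xi_j$ in $V$, and put
$$Z=\sum_e\omega(e)\prod_{j=0}^K\frac{\Xi_j(V_j)}{\mu(V_j)}.$$
Then $\mathbb EZ=m$, and $Z>0$ implies $\mathcal E$. For edges $e,e'$, put
$$c_j=\frac{\mu(V_j\cap V_j')}{\mu(V_j)\mu(V_j')},\qquad\sigma_j=\max\{s(V_j),s(V_j')\}.$$
The Poisson covariance formula gives
$$\operatorname{Var}Z=\sum_{e,e'}\omega(e)\omega(e')\Big(\prod_j(1+c_j)-1\Big).$$
The window of larger scale is heavy, so $c_j\le1/(K\theta(\sigma_j))$. Order the indices by decreasing $\sigma_j$ and telescope the product. Since $\theta$ is increasing and at most $1$,
$$\prod_j(1+c_j)-1=\sum_jc_j\prod_{i\text{ before }j}(1+c_i)\le\sum_jc_j\Big(\frac{1+1/K}{\theta(\sigma_j)}\Big)^K\le3\Lambda\sum_j\frac{c_j}{\sigma_j}.$$

Fix $j$ and $e$. By (5), and because windows of one scale overlap three times,
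$$\sum_{e':\,s(V_j')\le s(V_j)}\omega(e')c_j\le\sum_{V':\,s(V')\le s(V_j)}s(V')\frac{\mu(V_j\cap V')}{\mu(V_j)}\le3\cdot\frac87\,s(V_j).$$
For these pairs $\sigma_j=s(V_j)$. By symmetry in $e$ and $e'$,
$$\operatorname{Var}Z\le3\Lambda\cdot(K+1)\cdot2\cdot\tfrac{24}7\,m\le42K\Lambda m.$$
Chebyshev's inequality gives $\Pr(Z=0)\le42K\Lambda/m\le1/2$. ∎

### C.4 Fitting the remaining windows

**Lemma 19.** $\displaystyle\lambda F_K\le8\lambda s_L+64\Big(\int\rho\,d\mu+(K+1)m\Big)$.

*Proof.* Call a heavy window *saturated* if (5) is an equality for it, and *free* otherwise. By maximality of $m$, no edge consists only of free windows. The free windows therefore split into at most $K$ antichains.

Fix a nonempty antichain $\mathcal A$, and pick a point $(x_V,y_V)$ in each $V\in\mathcal A$. For $V,V'\in\mathcal A$, there are points $(x,y)\in V$ and $(x',y')\in V'$ with $y'-y\le d(x,x')$. A window of scale $s$ has height $3s$ and a base of diameter below $s$. Hence
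$$y_{V'}-y_V\le d(x_V,x_{V'})+4s(V)+4s(V').$$
It follows that the contraction
$$g(x)=\min_{V\in\mathcal A}\{y_V+4s(V)+d(x,x_V)\}$$
satisfies $|g(x_V)-y_V|\le4s(V)$ for each $V\in\mathcal A$. Its loss is thus at most $8s(V)$ throughout $V$. We obtain $K$ contractions whose smallest loss is at most $8s(V)$ on every free window $V$.

Let $\rho'(z)$ be the largest scale $s$ at which $V_s(z)$ is saturated, or $0$ if there is none. Each edge has $K+1$ windows, so
$$\int\rho'\,d\mu\le\sum_{V\text{ saturated}}s(V)\mu(V)\le(K+1)m.$$
Put $s=\max\{\rho(z),\rho'(z)\}$, and consider the smallest loss at $z$.

- If $s=0$, then $V_{s_L}(z)$ is free and the loss is at most $8s_L$.
- If $0<s<1$, then $V_{8s}(z)$ is free and the loss is at most $64s$.
- If $s=1$, the loss is at most $1=s$.

Integrating against $\mu$ proves the lemma. ∎

### C.5 Proof of Theorem 11

**Part 1.** Since $F_K\ge\varepsilon$ and $8s_L\le\varepsilon/2$, Lemma 19 gives
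$$\int\rho\,d\mu+(K+1)m\ge\frac{\lambda\varepsilon}{128}>206K^4\Lambda\ge38K^4\Lambda+(K+1)\cdot84K\Lambda.$$
So Lemma 17 or Lemma 18 applies. A sample from $P$ of Poisson size with mean $(K+1)\lambda$ therefore contains a $(K+1)$-chain with probability at least $1/3$.

Take the union of $J=\lceil3\log(2/\alpha)\rceil$ independent such samples. It fails to contain a $(K+1)$-chain with probability at most $e^{-J/3}\le\alpha/2$. Its size is Poisson with mean $N=J(K+1)\lambda$, and exceeds $2N$ with probability at most $e^{-N/3}\le\alpha/2$. Realizing the union as an initial segment of an i.i.d. sequence shows that $n\ge2N$ suffices. This is the stated bound.

**Part 2.** Put $t=64K^4\varepsilon$ and $\mathcal P=\mathcal P_p(t)$, and suppose $n\le\mathcal P/(8t)$. We show that no test meets Definition 10.

*Small profile.* Suppose $\mathcal P^p\le4$, so that $n\le1/(2t)$. Take any atomless $P_X$. In the first problem, all labels are $0$. In the second, change the labels on $K+1$ disjoint sets of mass $\varepsilon$ to $j(2+\operatorname{diam}_d\mathcal X)$, for $j=1,\dots,K+1$.

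A contraction has loss below $1$ on at most one of these sets, so the second problem has $R_K\ge\varepsilon$. The two sample laws differ in total variation by at most $n(K+1)\varepsilon<1/3$. No test succeeds.

*Large profile.* Suppose $\mathcal P^p>4$. Choose a packing with radii in $[t,1]$ and $\sum r_i^p>\mathcal P^p/2$. Set aside one site $x_0$. The others satisfy
$$S:=\sum_{i\ge1}r_i^p\ge\mathcal P^p/4,\qquad\text{so}\qquad S^{1/p}\ge\mathcal P/4.$$
Apply Lemma 16 with $\tau=t/(16K)$. For $i\ge1$, give $O_i$ atomless mass $m_i=tr_i^{1/K}/S$. Then $\sum_i r_im_i=t$, and hence $\sum_i m_i\le1$. Put the remaining mass on $O_0$ with label $0$.

The probability that some $O_i$ with $i\ge1$ receives more than $K$ sample points is at most
$$\sum_{i\ge1}\frac{(nm_i)^{K+1}}{(K+1)!}=\frac{(nt/S^{1/p})^{K+1}}{(K+1)!}\le\frac18.\tag{6}$$

*Two priors.* For $\psi\in\{0,\pi\}$, define the probability vector
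$$q_j(\psi)=\frac1{K+1}\Big(1-\cos\frac{\psi+2\pi j}{K+1}\Big),\qquad j=0,\dots,K.$$
The sum of $\exp(\mathrm il(\psi+2\pi j)/(K+1))$ over $j$ vanishes for $0<|l|\le K$. Hence the power sums $\sum_jq_j(\psi)^h$ with $h\le K$ do not depend on $\psi$. Moreover $q_0(0)=0$. Using $1-\cos u\ge2u^2/\pi^2$ on $[0,\pi]$, we also have $q_j(\pi)\ge2/(K+1)^3$ for every $j$.

Split each $O_i$, $i\ge1$, into $M$ pieces of equal mass, and put $\Delta_i=r_i/(2K)$. Independently for each ball, draw a uniform permutation $\sigma$ of $\{0,\dots,K\}$. Then label the pieces independently, giving label $j\Delta_i$ with probability $q_{\sigma(j)}(\psi)$. For each $\psi$, this defines a random noiseless problem.

If $\psi=0$, each ball has at most $K$ labels, all in $[0,r_i/2]$. By Lemma 16, $R_K=0$, and so $K\ge w_0$.

If $\psi=\pi$, then with probability tending to $1$ as $M\to\infty$, each of the $K+1$ labels of each $O_i$ has mass at least $m_i/(K+1)^3$. Given $K$ contractions, one of these labels is at distance at least $\Delta_i/2$ from all their values at $x_i$. The loss on that label is at least $\Delta_i/2-\tau\ge\Delta_i/4$. Therefore
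$$R_K\ge\sum_{i\ge1}\frac{m_ir_i}{8K(K+1)^3}=\frac t{8K(K+1)^3}\ge\varepsilon.$$

*Indistinguishability.* The inputs have the same law under both priors. Condition on inputs such that no piece is hit twice and each $O_i$, $i\ge1$, is hit at most $K$ times. Labels in different balls are independent. In a ball hit $h$ times, the labels $(j_1\Delta_i,\dots,j_h\Delta_i)$ have probability
$$\mathbb E_\sigma\prod_{l=1}^hq_{\sigma(j_l)}(\psi).$$
This is a symmetric polynomial of degree $h\le K$ in $q(\psi)$. It is therefore a polynomial in the first $K$ power sums, and does not depend on $\psi$.

By (6), the two sample laws differ in total variation by at most $1/8+o(1)$ as $M\to\infty$. A valid test would accept with probability at least $2/3$ under the first prior and at most $1/3+o(1)$ under the second. This is impossible for large $M$. ∎

### C.6 Proof of Corollary 12

In a packing of $[0,1]^D$, the open balls of radii $r_i/2$ are disjoint. Comparing volumes gives $\sum r_i^D\le C_{D,\gamma}$. For radii in $[t,1]$, this yields $\sum r_i^p\le C_{D,\gamma}\max\{1,t^{p-D}\}$. A single site of radius $1$, or a grid with all radii equal to $t$, attains this order. Thus
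$$\mathcal P_p(t)/t=\Theta\big(t^{-\max\{1,D/p\}}\big).$$
Apply Theorem 8 with $p=1$ and Theorem 11 with $p=1+1/K$. ∎

### C.7 Proof of Corollary 14

Take $K=w-1$. Theorem 3 gives $F_K=R_K\ge\eta_\delta(w,w-1)\ge\delta^2$. Theorem 11(1) with $\varepsilon=\delta^2$ then gives $H_n\ge w$ with probability at least $1-\alpha$. Theorem 6 gives $H_n\le w_0$ almost surely. ∎
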